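\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Finding Worst-Case Disturbances for Nonlinear Blackbox Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the worst-case disturbance for a blackbox controller can be found by experiment. The plant and the controller are unknown and nonlinear, their states are hidden, and the tester sees only the costs along a single trajectory. Regret is measured against the best disturbance sequence, with the controller reacting to that sequence. For incrementally stable closed loops of any fixed dimension, we show that the answer depends sharply on smoothness. If the closed loop is analytic, a polynomial-time generator has regret $T^{o(1)}$ when costs are observed exactly, and the minimax regret is $T^{1/2+o(1)}$ when they are noisy. If only finitely many derivatives are bounded, the minimax regret is $T^{1-o(1)}$, even for a known linear plant with exact observations. The upper bounds come from a \emph{universal test suite}: a fixed list of $\eps^{-o(1)}$ short disturbances whose costs determine, linearly and to within $\eps$, the response of every analytic closed loop in the class to every disturbance.
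\end{abstract}

\section{Introduction}

To verify a controller, one must know the largest cost that disturbances can force it to incur. \citet{ghai} posed this as a problem of online learning. A plant $x_{t+1}=f(x_t,u_t,w_t)$ is driven by a controller that may be nonlinear and stateful, and whose code is unavailable. A generator chooses the disturbances $w_t$ and tries to maximize the total cost.

For a known linear plant and quadratic costs, \citet{ghai} obtain $\tilde O(\sqrt T)$ regret against linear disturbance policies. Their comparator is evaluated on the controls that were actually played. A real controller would have responded differently to different disturbances, so this guarantee does not say how close the generator comes to the worst case. They also ask about unknown, nonlinear, partially observed and time-varying dynamics, bandit feedback, and lower bounds. We treat all of these except time variation, simultaneously, and compete with the true worst case.

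\paragraph{Statement of Contributions.}
Consider an incrementally stable closed loop. Let $m$ be the sum of the dimensions of the plant state, the controller memory and the disturbance.
\begin{enumerate}
\item \emph{Analytic closed loops have small universal test suites.} There are $\exp(O(\log^{m/(m+1)}(1/\eps)))$ short disturbances whose costs determine the response to all others within $\eps$ (Thm.~\ref{thm:suite}).
\item \emph{They can be verified in polynomial time.} The worst-case average cost, and a disturbance attaining it, can be found to within $\eps$ from $\eps^{-o(1)}$ exact observations. With noise, $O(\eps^{-2-\tau})$ observations suffice for any $\tau>0$ (Thm.~\ref{thm:verify}).
\item \emph{The optimal regret exponents are $0$ and $1/2$.} The regret is $T^{o(1)}$ with exact costs, in polynomial time. It is $T^{1/2+o(1)}$ with noisy costs, in quasi-polynomial time (Thm.~\ref{thm:main}).
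\item \emph{No finite amount of smoothness can replace analyticity.} With $k$ bounded derivatives, for any fixed $k\ge1$, the minimax regret with exact costs is $T\exp(-\Theta(\sqrt{\log T}))$ (Thm.~\ref{thm:smooth}).
\end{enumerate}
These results concern the dependence on $T$ and $\eps$ for a fixed class of systems. The constants, and the degree of the running time, grow rapidly with the dimension and the mixing time. Our bounds therefore do not subsume that of \citet{ghai}, which is polynomial in those quantities and allows changing costs.

\subsection{Related Work}

\paragraph{Blackbox verification.}
\citet{corso} survey methods that search for failures of blackbox systems. For linear systems, the worst-case energy gain can be estimated by experiment \citep{wahlberg,tu}. Complete test suites are classical for finite automata \citep{chow}, as is the combination lock that makes them large \citep{moore}. Our test suite plays the role that the lemma of \citet{willems} plays for linear systems: one experiment determines all others through linear combinations.

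\paragraph{Regret minimization for online control.}
Our benchmark is the policy regret of \citet{arora} against all action sequences, as in \citet{malik}. Nonstochastic control handles unknown dynamics, partial observation and bandit feedback for linear systems with convex costs \citep{agarwal,hks,simchowitz,sunlu}. For nonlinear systems, \citet{kakade} assume observed states and known features, \citet{maran} treat smooth dynamics with observed states and resets, and \citet{lin} bound local regret when the problem is nonconvex. Rates of order $\sqrt T$ are known for bandits with linear hidden dynamics or structured memory \citep{mussi,liujia}. We know of no earlier near-optimal bound against the global optimum for a nonparametric class of nonlinear systems with hidden state and unbounded memory.

\paragraph{Linear approximation of nonlinear systems.}
Systems with fading memory can be approximated by Volterra series \citep{boydchua}, but in general this takes at least polynomially many terms in $1/\eps$. We expand in the unknown system instead of in the input. That holomorphic dependence on parameters gives good linear approximations is a principle from parametric PDE \citep{cohendevore}, and the resulting count of weighted monomials resembles that of \citet{griebel}. Spectral filtering \citep{hsz} similarly covers a family of linear systems by one filter bank. Our planner identifies states by their responses to tests, following \citet{angluin}. Our algorithm for noisy costs uses the rarely switching optimism of \citet{abbasi}.

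\section{Setting and Background}

\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|x\|_Q=\sqrt{x^\top Qx}$. Disturbances lie in $W=[-1,1]^d$, and $W_\eps\subset W$ is a grid of $O(\eps^{-d})$ points that comes within $\eps$ of every point of $W$. A \emph{word} $v=(w_1,\dots,w_k)$ is a finite sequence of disturbances, called its letters. Its length is $|v|=k$, and $vv'$ denotes concatenation. For $R>1$, the set $E_R=\{(z+1/z)/2:1\le|z|\le R\}\subset\mathbb C$ is the filled Bernstein ellipse around $[-1,1]$.

\subsection{Setting}
Collect the plant state and the controller memory in $s_t\in\RR^n$, and let $m=n+d$. Substituting the control law into the dynamics and the cost gives the \emph{closed loop}
\[
s_{t+1}=F(s_t,w_t),\qquad y_t=c(s_t,w_t)+\xi_t .
\]
The triple $(F,c,s_1)$ is unknown. In round $t$ the generator chooses $w_t\in W$ and observes only $y_t$. There are no resets. The noise $\xi_t$ is $\sigma$-sub-Gaussian conditionally on the past and on $w_t$, and $\sigma=0$ is allowed.

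Let $F_v(s)$ be the state reached from $s$ under the word $v$. The \emph{response} to a nonempty word is the cost of its last step, and the total cost is a sum of responses:
\[
h_s(w_{1:k})=c\big(F_{w_{1:k-1}}(s),w_k\big),\qquad J_T(s,w)=\sum_{t=1}^T h_s(w_{1:t}).
\]

\subsection{Comparator class}
We compete with all disturbance sequences:
\[
V_T(s)=\max_{w\in W^T}J_T(s,w),\qquad \regret_T=V_T(s_1)-\sum_{t=1}^Tc(s_t,w_t).
\]
The closed loop is deterministic. Hence $V_T(s_1)$ also bounds the reward of every feedback generator with values in $W$, including one that knows the controller and sees its memory.

\subsection{Assumptions}

\begin{assumption}[Incremental stability]\label{as:stable}
There is a compact convex set $S\subseteq[-1,1]^n$ with $s_1\in S$ and $F(S\times W)\subseteq S$. For every word $v$ and every $s\in S$, the Jacobian satisfies $\|DF_v(s)\|\le\kappa(1-\gamma)^{|v|}$, where $\kappa\ge1$ and $0<\gamma\le1/2$.
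\end{assumption}

\begin{assumption}[Analyticity]\label{as:analytic}
The maps $F$ and $c$ extend holomorphically to a neighborhood of $E_R^m$, and are bounded by $\beta\ge1$ on $E_R^m$.
\end{assumption}

Assumption~\ref{as:stable} is a standard contraction condition \citep{lohmiller}, and $S$ need not be known. Assumption~\ref{as:analytic} holds for some $R$ and $\beta$ whenever $F$ and $c$ are real-analytic near the cube. This includes polynomial and trigonometric dynamics, linear dynamic controllers, and recurrent networks with $\tanh$ activations. Disturbances in a Euclidean ball are covered by writing them in spherical coordinates. The cost has no sign or convexity restriction, so our results also apply to cost minimization.

We call a closed loop \emph{admissible} if it satisfies both assumptions. The generator knows $\sigma$ and $\mL=(n,d,\kappa,\gamma,R,\beta)$. The symbols $C$, $O(\cdot)$ and $\poly(\cdot)$ hide constants that depend only on $\mL$, and on a fixed $\tau\in(0,1]$ where it appears. Running times count operations on real numbers. For $\eps\in(0,1/2]$ we abbreviate
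\[
\mN(\eps)=\exp\!\big(C\log^{\frac m{m+1}}(1/\eps)\big)=\eps^{-o(1)},
\]
where $C$ may change between occurrences.

\section{Universal Test Suites}

Both of our algorithms rest on one fact: the responses of all admissible closed loops lie close to a single linear space of small dimension. Sec.~\ref{sec:span} constructs this space, and Sec.~\ref{sec:suite} turns it into a list of experiments.

\subsection{A linear model for all closed loops}\label{sec:span}

Expanding in the disturbances is too expensive. For the scalar system $s_{t+1}=\frac14(1+w_t)s_t+\frac12$, each of the $2^k$ multilinear monomials in the last $k$ disturbances has a coefficient of order at least $4^{-k}$. So polynomially many monomials matter at accuracy $\eps$. Better features exist.

\begin{theorem}\label{thm:span}
For every $\eps\in(0,1/2]$ there are $N\le\mN(\eps)$ and a map $\psi$ from words to $\RR^N$, depending only on $\mL$ and $\eps$, with the following property. For every admissible closed loop and every $s\in S$, there is $a\in\RR^N$ such that
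\[
|h_s(v)-\langle a,\psi(v)\rangle|\le\eps\qquad\text{for all nonempty words }v .
\]
The vector $\psi(v)$ can be computed in time $|v|\,\mN(\eps)$.
\end{theorem}

The proof is in App.~\ref{app:span}. Stability survives complex perturbations of the dynamics of a fixed size. The response is therefore a bounded holomorphic function of the Chebyshev coefficients of $(F,c)$, on a domain that does not depend on the word or its length. These coefficients decay geometrically, so few monomials in them exceed $\eps$. Counting those monomials is a problem about integer partitions, which gives the exponent $m/(m+1)$.

\subsection{From the model to experiments}\label{sec:suite}

\begin{definition}
A \emph{universal test suite} of size $N$, accuracy $\eps$ and gain $\Lambda\ge1$ consists of words $v^1,\dots,v^N$ and a map $\lambda$ from words to $\RR^N$ with $\|\lambda(v)\|_1\le\Lambda$, such that
\[
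\Big|h_s(v)-\sum_{j=1}^N\lambda_j(v)\,h_s(v^j)\Big|\le\eps
\]
for every admissible closed loop, every $s\in S$ and every nonempty word $v$.
\end{definition}

The gain bounds the amplification of measurement errors.

\begin{theorem}\label{thm:suite}
Fix $\tau\in(0,1]$. For every $\eps\in(0,1/2]$ there is a universal test suite of accuracy $\eps$, size at most $\mN(\eps)$ and gain $C\eps^{-\tau}$. Its words have length at most $H=O(\log(1/\eps))$, and $\lambda(v)$ depends only on the last $\min(H,|v|)$ letters of $v$. The suite can be constructed, and $\lambda$ evaluated, in time $\poly(1/\eps)$.
\end{theorem}

The proof is in App.~\ref{app:suite}. A quadrature rule reduces all words to polynomially many. Thm.~\ref{thm:span} then shows that only $\mN(\eps)$ of those need to be played.

\section{Algorithms and Main Theorem}

Alg.~\ref{alg:plan} plays a test suite and obtains a predictor $\hat h$ for all words. Maximizing its total prediction by dynamic programming over the last $H$ letters would take quasi-polynomial time. We instead merge prefixes that give similar predictions on a second suite. Prefixes that remain distinct must lead to well-separated hidden states, so there are only polynomially many.

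\begin{algorithm}[ht]
\caption{Test and Plan}\label{alg:plan}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, accuracy $\eps$, confidence $\delta$. Below, $C_1$ is a large constant.
\STATE Set $\eps_0=\eps/(C_1\log(1/\eps))$. Use Thm.~\ref{thm:suite}, with $\tau/8$ in place of $\tau$, to build
\STATE \quad a suite $(v^j,\lambda)$ of accuracy $\eps_0$ and gain $\Lambda$, and set $\zeta=\eps_0/\Lambda$;
\STATE \quad a suite $(\bar v^j,\bar\lambda)$ of accuracy $\zeta/8$, gain $\bar\Lambda$ and size $\bar N$.
\FOR{$j=1$ \TO $\bar N$}
\STATE Repeat $1+\lceil512\sigma^2(\bar\Lambda/\zeta)^2\log(2\bar N/\delta)\rceil$ times: play $\lceil C_1\log(\bar\Lambda/\zeta)\rceil$ zeros, then $\bar v^j$.
\STATE Let $\hat y_j$ be the average of the final observations of these repetitions.
\ENDFOR
\STATE Define $\hat h(v)=\langle\bar\lambda(v),\hat y\rangle$, \ $\hat J(p)=\sum_{k=1}^{|p|}\hat h(p_{1:k})$, \ $\mathrm{sig}(p)=(\hat h(pv^j))_j$.
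\STATE Let $\mathcal B_0$ contain only the empty word.
\FOR{$t=1$ \TO $T$}
\STATE Set $\mathcal B_t=\emptyset$. Scan the words $pw$, with $p\in\mathcal B_{t-1}$ and $w\in W_{\eps_0}$, in decreasing order of $\hat J$.
\STATE Add $pw$ to $\mathcal B_t$ if $\|\mathrm{sig}(pw)-\mathrm{sig}(p')\|>\zeta$ for every $p'$ already in $\mathcal B_t$.
\ENDFOR
\STATE \textbf{Output:} a maximizer $\hat w$ of $\hat J$ over $\mathcal B_T$, and $\hat V=\hat J(\hat w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Verification]\label{thm:verify}
Suppose Assumptions~\ref{as:stable} and~\ref{as:analytic} hold, and fix $\tau\in(0,1]$. Alg.~\ref{alg:plan} plays a fixed disturbance sequence of length at most
\[
\mN(\eps)+C\sigma^2\eps^{-2-\tau}\log(2/\delta).
\]
Apart from averaging the observations, it runs in time $\poly(T,1/\eps)$. With probability at least $1-\delta$, and always if $\sigma=0$,
\[
|\hat V-V_T(s_1)|\le\eps T+C,\qquad J_T(s,\hat w)\ge V_T(s_1)-\eps T-C\quad\text{for all }s\in S .
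\]
\end{theorem}

The algorithm thus returns both a disturbance and a certificate that no disturbance does much more harm. With noise, testing at $\eps=T^{-1/3}$ and then playing $\hat w$ gives regret $O(T^{2/3+\tau})$ in polynomial time, for fixed $\sigma$ and $\delta$. To reach the optimal exponent we explore adaptively, using $\lambda$ as a feature map (Alg.~\ref{alg:opt}).

\begin{algorithm}[ht]
\caption{Optimistic Generator}\label{alg:opt}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, confidence $\delta$.
\STATE Build the suite of Thm.~\ref{thm:suite} with $\eps=1/T$ and $\tau=1$. Let $N$ be its size and $\Lambda$ its gain.
\STATE Set $\Gamma=N\log(1+T^2\Lambda^2)$ and $\alpha=\sigma\sqrt{\Gamma+2\log(1/\delta)}+(1+\beta\sqrt N)/\sqrt T$.
\STATE Maintain $\phi_t=\lambda(w_{1:t})$, \ $\Sigma_t=I/T+\sum_{i<t}\phi_i\phi_i^\top$, \ $\hat\vartheta_t=\Sigma_t^{-1}\sum_{i<t}\phi_iy_i$.
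\FOR{each epoch, with first round $a$}
\STATE Let $U(v)$ be $\langle\hat\vartheta_a,\lambda(v)\rangle+\alpha\|\lambda(v)\|_{\Sigma_a^{-1}}+1/T$, clipped to $[-\beta,\beta]$.
\STATE Choose $w_a,\dots,w_T\in W_{1/T}$ to maximize $\sum_{t=a}^TU(w_{1:t})$, by dynamic programming.
\STATE Follow this plan. End the epoch after the first round $t$ with $\det\Sigma_{t+1}>2\det\Sigma_a$ or $t=T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{as:stable} and~\ref{as:analytic} hold, and let $T\ge2$.
\begin{enumerate}
\item[(a)] Let $\sigma=0$. Running Alg.~\ref{alg:plan} with $\eps=1/T$ and then playing $\hat w$ takes time $\poly(T)$ and gives
\[
\regret_T\le\exp\!\big(C\log^{\frac m{m+1}}T\big)=T^{o(1)} .
\]
\item[(b)] For any $\sigma\ge0$, Alg.~\ref{alg:opt} takes time $T^{O(\log T)}$ and, with probability at least $1-\delta$, gives
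\[
\regret_T\le\exp\!\big(C\log^{\frac m{m+1}}T\big)\Big(1+\sigma\sqrt{T\log(2/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

Thm.~\ref{thm:verify} and part (a) are proved in App.~\ref{app:plan}, and part (b) in App.~\ref{app:opt}.

\section{Lower Bounds}

In finite-dimensional nonparametric problems, the rate for $k$ derivatives usually approaches the analytic rate as $k$ grows. Here it does not, because a smooth controller can hide a long password in two internal states.

\begin{theorem}\label{thm:smooth}
Let $k\ge1$ and $T\ge12$. Consider the scalar plant $x_{t+1}=w_t$ with cost $x_t^2+u_t^2$. There is a family of $C^\infty$ controllers with two internal states such that:
\begin{enumerate}
\item[(i)] The closed loops satisfy Assumption~\ref{as:stable} with $\gamma=1/2$ and an absolute constant $\kappa$. Their derivatives of each order $j\le k$ are bounded by a constant depending only on $j$.
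\item[(ii)] Every generator, even a randomized one that observes $x_t$ and $u_t$ exactly, has
\[
\mathbb E[\regret_T]\ge\frac T4\,2^{-3k^2\lceil\sqrt{\log_2(4T)}\,\rceil}
\]
against some controller in the family.
\end{enumerate}
Conversely, Assumption~\ref{as:stable} and a known bound on $F$, $c$ and their first derivatives suffice for regret $O(T\exp(-\Omega(\sqrt{\log T})))$ when $\sigma=0$.
\end{theorem}

For analytic closed loops, the next proposition shows that the exponents $2$ in Thm.~\ref{thm:verify} and $1/2$ in Thm.~\ref{thm:main}(b) are optimal. It also shows that the exponent of the logarithm in the size of a suite must in general be $1-\Theta(1/m)$.

\begin{proposition}\label{prop:lower}
(a) Fix $\sigma>0$. Over admissible closed loops with Gaussian noise, the minimax expected regret is at least $\sigma\sqrt T/4$ for large $T$. For small $\eps$, long horizons and $\delta\le1/4$, the guarantee of Thm.~\ref{thm:verify} requires $\Omega(\sigma^2/\eps^2)$ observations.

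(b) If $n=d+1$ and $\beta\ge R$, every universal test suite of small accuracy $\eps$ has size at least $\exp(\Omega(\log^{\frac{m-1}{m+1}}(1/\eps)))$.
\end{proposition}

Both results are proved in App.~\ref{app:lower}.

\section{Conclusions}

For stable closed loops of fixed dimension, blackbox access suffices to find and certify the worst-case disturbance at nearly parametric rates, provided that the loop is analytic. Under any finite smoothness bound, no rate $T^{1-\Omega(1)}$ is possible.

Several questions remain open. We do not know whether regret $T^{1/2+o(1)}$ under noise is attainable in polynomial time, or whether adaptive experiments can replace $\mN(1/T)$ by a power of $\log T$. Our model excludes process noise, time variation, and adaptive controllers that never forget. A practical method would also need further structure that controls the dependence on the dimension.

\appendix

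\section{Approximating all closed loops by one linear model}\label{app:span}

We begin with two consequences of stability.

\begin{lemma}\label{lem:forget}
There is a constant $C_0$ such that, for all $s,s'\in S$ and $v=(w_1,\dots,w_k)\in W^k$:
\begin{enumerate}
\item[(i)] $|h_s(v)-h_{s'}(v)|\le C_0(1-\gamma)^k\|s-s'\|$;
\item[(ii)] replacing $w_i$ by $w_i'\in W$ changes $h_s(v)$ by at most $C_0(1-\gamma)^{k-i}\|w_i-w_i'\|$.
\end{enumerate}
In particular, changing the initial state changes $J_T$ by at most $2C_0/\gamma$, and moving one letter by $\eps$ changes it by at most $C_0\eps/\gamma$.
\end{lemma}
\begin{proof}
Since $S$ is convex, Assumption~\ref{as:stable} makes each $F_v$ Lipschitz on $S$ with constant $\kappa(1-\gamma)^{|v|}$. By Cauchy's estimates, $F$ and $c$ are $O(1)$-Lipschitz on the cube. This gives (i), and (ii) for $i=k$. For $i<k$, the replacement moves the next state within $S$ by $O(\|w_i-w_i'\|)$, and we apply (i).
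\end{proof}

Set $b=R^{1/4}$.

\begin{lemma}\label{lem:complex}
There is $\delta_0\in(0,1]$, depending only on $\mL$, with the following property. Let $(F,c,s_1)$ be admissible and let $w_1,w_2,\ldots\in W$. Suppose that a map $\tilde F$ and complex vectors $\tilde s_1,\tilde w_t$ satisfy
\[
\sup_{E_b^m}\|\tilde F-F\|\le\delta_0,\qquad\|\tilde s_1-s_1\|\le\delta_0,\qquad\|\tilde w_t-w_t\|\le\delta_0 .
\]
Then the trajectory $\tilde s_{t+1}=\tilde F(\tilde s_t,\tilde w_t)$ is defined for all $t$, and $(\tilde s_t,\tilde w_t)$ lies in the interior of $E_b^m$.
\end{lemma}
\begin{proof}
Choose $r\in(0,1]$ so that the closed complex $r$-neighborhood of $[-1,1]^m$ lies in the interior of $E_b^m$. By Cauchy's estimates, the first and second differentials of $F$ on the convex set $E_b^m$ are bounded by some $M\ge1$ depending only on $\mL$. Put
\[
\eta=\min\Big\{r,\frac\gamma{2\kappa M}\Big\},\qquad\delta_0=\frac{\gamma\eta}{2\kappa(M+1)} .
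\]
Let $s_t$ be the real trajectory and $e_t=\tilde s_t-s_t$. It suffices to show that $\|e_t\|\le\eta$ for all $t$. If this holds up to time $t$, then for $i\le t$,
\[
e_{i+1}=A_ie_i+p_i,\qquad A_i=D_sF(s_i,w_i),\qquad\|p_i\|\le\delta_0+M\delta_0+M\eta^2 .
\]
The three terms come from the change of map, the change of letter and the Taylor remainder in the state. With $p_0=e_1$ we have $e_{t+1}=\sum_{i=0}^tA_t\cdots A_{i+1}p_i$. Each product is a Jacobian along the real trajectory, and its norm is the same on real and complex vectors. Assumption~\ref{as:stable} gives
\[
\|e_{t+1}\|\le\frac\kappa\gamma\big((M+1)\delta_0+M\eta^2\big)\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:span}]
Since $(F,c,s)$ is admissible for every $s\in S$, we may take $s=s_1$.

\emph{Parameters.} Expand $(F,c)=\sum_{\nu\in\mathbb N^m}a_\nu\mathsf T_\nu$ in tensor Chebyshev polynomials, and let $|\nu|=\sum_i\nu_i$. Cauchy's formula gives $\|a_\nu\|\le2^m\beta R^{-|\nu|}$. Also $|\mathsf T_\nu|\le b^{|\nu|}$ on $E_b^m$.

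List the coordinates of $s_1$ and of all the $a_\nu$ as one sequence $\theta=(\theta_i)$. Give the coordinates of $s_1$ the weight $\omega_i=1$, and those of $a_\nu$ the weight $\omega_i=|\nu|+1$. Then $|\theta_i|\le Cb^{-4\omega_i}$, and the number $g_j$ of indices of weight $j$ is at most $(2n+1)j^{m-1}$.

The series $\sum_ib^{2\omega_i}|\theta_i|$ therefore converges uniformly over admissible closed loops. Truncate it at a fixed weight and round the remaining coordinates to a fixed grid. This gives a finite set $\mathcal G$ of finitely supported sequences, depending only on $\mL$, such that every admissible $\theta$ can be written as
\[
\theta=\bar\theta+\Delta,\qquad\bar\theta\in\mathcal G,\qquad\sum_ib^{2\omega_i}|\Delta_i|\le\delta_0/2 .
\]
The elements of $\mathcal G$ describe polynomial systems, which need not be admissible.

\emph{A holomorphic path of systems.} For $z\in\mathbb C$, let $\theta_i(z)=\bar\theta_i+z^{\omega_i}\Delta_i$, so that $\theta(1)=\theta$. For $|z|\le b$,
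\[
\sum_ib^{\omega_i}|\theta_i(z)-\theta_i|\le2\sum_ib^{2\omega_i}|\Delta_i|\le\delta_0 .
\]
Thus $\theta(z)$ defines dynamics and a cost within $\delta_0$ of $(F,c)$ on $E_b^m$, and an initial state within $\delta_0$ of $s_1$. The series converge uniformly, so these maps are jointly holomorphic in $z$ and their arguments.

Fix a word $v$, and let $\Phi(z)$ be the response of the system $\theta(z)$ to $v$. By Lem.~\ref{lem:complex}, $\Phi$ is holomorphic on $|z|<b$ and bounded by $2\beta$. Its Taylor coefficients at $0$ satisfy $|\Phi_k|\le2\beta b^{-k}$. So for some $K=O(\log(1/\eps))$, independent of $v$,
\begin{equation}\label{eq:taylor}
\Big|h_{s_1}(v)-\sum_{k=0}^K\Phi_k\Big|\le\frac{2\beta b^{-K}}{b-1}\le\eps .
\end{equation}

\emph{Features.} Introduce an indeterminate $X_i$ for each index with $\omega_i\le K$. Consider the system whose parameters are $\bar\theta_i+X_i$ for these indices and $\bar\theta_i$ for all others. It is a polynomial system, so its response to $v$ is a polynomial $\sum_\alpha\psi_{\bar\theta,\alpha}(v)X^\alpha$.

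Substitute $X_i=z^{\omega_i}\Delta_i$. The resulting maps differ from those of $\theta(z)$ by $O(|z|^{K+1})$, uniformly on $E_b^m$. By induction on time, the two trajectories and their costs agree modulo $z^{K+1}$. Hence
\begin{equation}\label{eq:features}
\sum_{k=0}^K\Phi_k=\sum_{\alpha:\ \langle\alpha,\omega\rangle\le K}\Delta^\alpha\,\psi_{\bar\theta,\alpha}(v).
\end{equation}
Let $\psi(v)$ list the numbers $\psi_{\bar\theta,\alpha}(v)$ for all $\bar\theta\in\mathcal G$ and all $\alpha$ with $\langle\alpha,\omega\rangle\le K$. These do not depend on the unknown system. The approximation claim follows from \eqref{eq:taylor} and \eqref{eq:features}.

\emph{Counting.} For any $x>0$, the number of multi-indices with $\langle\alpha,\omega\rangle\le K$ is at most
\[
e^{xK}\sum_\alpha e^{-x\langle\alpha,\omega\rangle}\le e^{xK}\prod_{j\ge1}(1-e^{-xj})^{-g_j}.
\]
Since $\sum_{j\ge1}j^{m-1}e^{-yj}\le Cy^{-m}$ for all $y>0$, the logarithm of the product is
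\[
\sum_{l\ge1}\frac1l\sum_{j\ge1}g_je^{-xlj}\le Cx^{-m}\sum_{l\ge1}l^{-m-1}=O(x^{-m}).
\]
Taking $x=K^{-1/(m+1)}$ gives $N\le|\mathcal G|\exp(CK^{m/(m+1)})\le\mN(\eps)$.

To compute $\psi(v)$, run each polynomial system while discarding monomials of weight above $K$. One time step takes $\poly(K)$ additions and multiplications of polynomials with at most $N$ terms.
\end{proof}

\section{Constructing the test suite}\label{app:suite}

The next lemma combines a de la Vall\'ee Poussin kernel \citep[Sec.~2.6]{rudin} with a lattice rule chosen one coordinate at a time \citep{kammerer}. Let $B_r=\{k\in\mathbb Z^q:\|k\|_1\le r\}$.

\begin{lemma}\label{lem:quad}
Let $p\ge1$ and $D\ge q\ge1$ be integers. There are $P\le2^{O(pD)}$ points $x_j\in\RR^q$ and real weights $\mu_j(x)$, computable in time $2^{O(pD)}$, such that for all $x\in\RR^q$,
\[
\sum_j|\mu_j(x)|\le e^{q/(2p)},\qquad g(x)=\sum_j\mu_j(x)g(x_j)
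\]
for every trigonometric polynomial $g$ with frequencies in $B_D$.
\end{lemma}
\begin{proof}
Put $r=(p+1)D$. The formula $|B_r|=\sum_{i\le q}2^i\binom qi\binom ri$ gives $|B_{2r+2D}|\le2^{O(pD)}$ and
\[
\frac{|B_{r+D}|}{|B_r|}\le\Big(1+\frac D{r-q}\Big)^q\le e^{q/p}.
\]
Take a prime $P$ with $|B_{2r+2D}|<P\le2|B_{2r+2D}|$. Choose $a\in\mathbb Z^q$ so that $\langle k,a\rangle\not\equiv0\pmod P$ for all nonzero $k\in B_{2r+2D}$. This can be done coordinate by coordinate, since each $k$ whose last nonzero entry is $k_i$ excludes just one residue for $a_i$. Let $x_j=2\pi ja/P$ for $j=1,\dots,P$. Averaging over these points gives the exact mean of every trigonometric polynomial with frequencies in $B_{2r+2D}$.

Let $\mathcal D_r(x)=\sum_{k\in B_r}e^{i\langle k,x\rangle}$, which is real, and put
\[
\mathcal K=\mathcal D_r\mathcal D_{r+D}/|B_r|,\qquad\mu_j(x)=\mathcal K(x-x_j)/P .
\]
The Fourier coefficients of $\mathcal K$ equal $1$ on $B_D$. So $y\mapsto\mathcal K(x-y)g(y)$ has mean $g(x)$, and its frequencies lie in $B_{2r+2D}$. This proves the identity. The rule is also exact for translates of $\mathcal D_r^2$ and $\mathcal D_{r+D}^2$. By Cauchy--Schwarz, $\sum_j|\mu_j(x)|\le(|B_{r+D}|/|B_r|)^{1/2}$.
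\end{proof}

We also use barycentric spanners \citep{ak}. Given finitely many vectors in $\RR^N$, one can select in polynomial time at most $N$ of them such that every given vector is a linear combination of the selected ones with coefficients in $[-2,2]$.

\begin{proof}[Proof of Thm.~\ref{thm:suite}]
We make three approximations, each with error at most $\eps/3$.

\emph{Short words.} Choose $H=O(\log(1/\eps))$ with $2C_0(1-\gamma)^H\le\eps/3$. If $v=v'v''$ with $|v''|=H$, then $h_s(v)=h_{F_{v'}(s)}(v'')$. By Lem.~\ref{lem:forget}, this is within $\eps/3$ of $h_s(v'')$. We set $\lambda(v)=\lambda(v'')$. It remains to treat each length $\ell\le H$.

\emph{Polynomially many words.} Let $q=d\ell$, and choose $\rho>1$ so that $E_\rho$ lies in the open $\delta_0$-neighborhood of $[-1,1]$. By Lem.~\ref{lem:complex}, $h_s$ extends from $W^\ell$ to a holomorphic function near $E_\rho^q$, bounded by $\beta$. Therefore $g(x)=h_s(\cos x_1,\dots,\cos x_q)$ has Fourier coefficients $|\hat g(k)|\le\beta\rho^{-\|k\|_1}$. Dropping the frequencies outside $B_D$ changes $g$ by at most
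\[
\beta\rho^{-D/2}\sum_{k\in\mathbb Z^q}\rho^{-\|k\|_1/2}\le\beta\rho^{-D/2}C^{dH}.
\]
Choose a constant $p$ with $\Lambda_0:=e^{dH/(2p)}\le\eps^{-\tau/2}$. Then choose $D=O(\log(1/\eps))$, with $D\ge dH$, so that the displayed error is at most $\eps/(3+3\Lambda_0)$.

Apply Lem.~\ref{lem:quad}, convert its points to words by taking coordinatewise cosines, and take the union over $\ell\le H$. We obtain a set $\mathcal U$ of $\poly(1/\eps)$ words and weights $\mu_u(v)$, independent of the closed loop, such that for $|v|\le H$,
\[
\Big|h_s(v)-\sum_{u\in\mathcal U}\mu_u(v)h_s(u)\Big|\le\eps/3,\qquad\sum_{u\in\mathcal U}|\mu_u(v)|\le\Lambda_0 .
\]

\emph{Subpolynomially many words.} Apply Thm.~\ref{thm:span} with an accuracy $\eps'$, obtaining $\psi$ of dimension $N'\le\mN(\eps')$. Select a barycentric spanner $\psi(v^1),\dots,\psi(v^N)$ of $\{\psi(u):u\in\mathcal U\}$. Then $N\le N'$, and $\psi(u)=\sum_j\varphi_j(u)\psi(v^j)$ with $|\varphi_j(u)|\le2$. Consequently
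\[
\Big|h_s(u)-\sum_j\varphi_j(u)h_s(v^j)\Big|\le(1+2N')\eps'\le C\sqrt{\eps'}\qquad(u\in\mathcal U).
\]
Choose $\eps'=\eps^{O(1)}$ so that the right side is at most $\eps/(3\Lambda_0)$, and set $\lambda_j(v)=\sum_u\mu_u(v)\varphi_j(u)$. The total error is at most $\eps$, the size is at most $\mN(\eps)$, and $\|\lambda(v)\|_1\le2N\Lambda_0\le C\eps^{-\tau}$. Every step takes time $\poly(1/\eps)$.
\end{proof}

\section{Analysis of Alg.~\ref{alg:plan}}\label{app:plan}

\begin{proof}[Proof of Thm.~\ref{thm:verify}]
By Assumption~\ref{as:stable}, $F(\cdot,0)$ has a unique fixed point $s^\circ\in S$. Playing $k$ zeros brings any state in $S$ within $2\kappa(1-\gamma)^k$ of it. Write $s(p)=F_p(s^\circ)$, so that $h_{s^\circ}(pv)=h_{s(p)}(v)$.

\emph{The test.} For $C_1$ large, Lem.~\ref{lem:forget} shows that the final cost of each repetition is within $\zeta/(16\bar\Lambda)$ of $h_{s^\circ}(\bar v^j)$. By the sub-Gaussian tail bound and a union bound, all $\bar N$ noise averages have absolute value at most $\zeta/(16\bar\Lambda)$ with probability at least $1-\delta$. On this event,
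\begin{equation}\label{eq:predictor}
|\hat h(v)-h_{s^\circ}(v)|\le\frac\zeta8+\bar\Lambda\cdot\frac\zeta{8\bar\Lambda}=\frac\zeta4\qquad\text{for all nonempty words }v .
\end{equation}
We have $\bar N\le\mN(\eps)$, each repetition lasts $O(\log(1/\eps))$ rounds, and $(\bar\Lambda/\zeta)^2=O(\eps_0^{-2(1+\tau/8)^2})$. Since $2(1+\tau/8)^2<2+\tau$, the test has the stated length.

\emph{Running time.} Let $p\ne p'$ belong to $\mathcal B_t$. By \eqref{eq:predictor}, $|h_{s(p)}(v^j)-h_{s(p')}(v^j)|>\zeta/2$ for some $j$. Lem.~\ref{lem:forget} gives $\|s(p)-s(p')\|>\zeta/(2C_0)$. These states lie in $[-1,1]^n$, so $|\mathcal B_t|\le(1+4C_0/\zeta)^n=\poly(1/\eps)$. If this size is ever exceeded then \eqref{eq:predictor} has failed, and we stop the computation.

\emph{Accuracy.} Define
\[
\Psi_t=\max_{p\in\mathcal B_t}\big[\hat J(p)+V_{T-t}(s(p))\big],
\]
so that $\Psi_0=V_T(s^\circ)$ and $\Psi_T=\hat V$. Let $p$ attain $\Psi_{t-1}$. Round the first letter of an optimal continuation from $s(p)$ to $w\in W_{\eps_0}$. By Lem.~\ref{lem:forget} and \eqref{eq:predictor},
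\[
\hat J(pw)+V_{T-t}(s(pw))\ge\Psi_{t-1}-O(\eps_0).
\]
The scan ensures that some $p'\in\mathcal B_t$, possibly $pw$ itself, has $\hat J(p')\ge\hat J(pw)$ and $\|\mathrm{sig}(p')-\mathrm{sig}(pw)\|\le\zeta$. By \eqref{eq:predictor}, the responses of $s(p')$ and $s(pw)$ to each $v^j$ differ by at most $3\zeta/2$. Apply the suite $(v^j,\lambda)$ at both states, and use Lem.~\ref{lem:forget}. For every nonempty word $v$,
\[
|h_{s(p')}(v)-h_{s(pw)}(v)|\le\min\big\{2\eps_0+\tfrac32\Lambda\zeta,\ 2C_0(1-\gamma)^{|v|}\big\}.
\]
Recall that $\Lambda\zeta=\eps_0$. Summing over lengths shows that $V_{T-t}$ differs at the two states by $O(\eps_0\log(1/\eps_0))$. Hence $\Psi_t\ge\Psi_{t-1}-O(\eps_0\log(1/\eps_0))$.

For $C_1$ large we conclude that $\hat V\ge V_T(s^\circ)-\eps T/2$. By \eqref{eq:predictor}, $|\hat V-J_T(s^\circ,\hat w)|\le\eps T/2$. Since $J_T(s^\circ,\hat w)\le V_T(s^\circ)$, both $\hat V$ and $J_T(s^\circ,\hat w)$ are within $\eps T$ of $V_T(s^\circ)$. Changing initial states costs $O(1)$ by Lem.~\ref{lem:forget}.
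\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
The test takes $T_0\le\mN(1/T)$ rounds. If $T_0\ge T$, the regret is at most $2\beta T_0$. Otherwise the test ends in some $s\in S$, and we play the first $T-T_0$ letters of $\hat w$. The total cost is at least $J_T(s,\hat w)-2\beta T_0\ge V_T(s_1)-2\beta T_0-O(1)$.
\end{proof}

\section{Analysis of Alg.~\ref{alg:opt}}\label{app:opt}

We use Theorem~1 of \citet{abbasi}. For predictable vectors $\phi_i$ and conditionally $\sigma$-sub-Gaussian $\xi_i$, it states that with probability at least $1-\delta$, simultaneously for all $t$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{i<t}\phi_i\xi_i\Big\|_{\Sigma_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det\Sigma_t}{\det\Sigma_1}+2\log\frac1\delta\Big).
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Assume \eqref{eq:selfnorm}, and write $h=h_{s_1}$. Since $\|\phi_t\|_2\le\Lambda$, we have $\log(\det\Sigma_{T+1}/\det\Sigma_1)\le\Gamma$. So there are at most $1+\Gamma/\log2$ epochs.

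\emph{Optimism.} Let $\vartheta=(h(v^j))_j$, so that $\|\vartheta\|_2\le\beta\sqrt N$. Then $y_i=\langle\vartheta,\phi_i\rangle+e_i+\xi_i$ with $|e_i|\le1/T$, and
\[
\Sigma_t(\hat\vartheta_t-\vartheta)=\sum_{i<t}\phi_i\xi_i+\sum_{i<t}\phi_ie_i-\vartheta/T .
\]
In the norm $\|\cdot\|_{\Sigma_t^{-1}}$, the second term is at most $(\sum_ie_i^2)^{1/2}\le T^{-1/2}$, and the third is at most $\beta\sqrt{N/T}$. Thus $\|\hat\vartheta_t-\vartheta\|_{\Sigma_t}\le\alpha$. In an epoch with first round $a$, it follows that for every nonempty word $v$,
\begin{equation}\label{eq:optimism}
h(v)\le U(v)\le h(v)+2\alpha\|\lambda(v)\|_{\Sigma_a^{-1}}+2/T .
\end{equation}

\emph{Comparison within an epoch.} Round an optimal sequence to $w^*\in W_{1/T}^T$. By Lem.~\ref{lem:forget}, this loses $O(1)$. Let the epoch consist of rounds $a,\dots,a'$. Consider the alternative plan that uses the letters of $w^*$ in these rounds and the planned letters afterwards.

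The function $U$ depends only on the last $H$ letters. So the terms of the alternative agree with those of $w^*$ in all but at most $H$ rounds of the epoch. They agree with those of the chosen plan in all but at most $H$ later rounds. The chosen plan is optimal and $|U|\le\beta$, so
\[
\sum_{t=a}^{a'}U(w_{1:t})\ge\sum_{t=a}^{a'}U(w^*_{1:t})-4\beta H\ge\sum_{t=a}^{a'}h(w^*_{1:t})-4\beta H .
\]

\emph{Summing the widths.} For $a\le t<a'$ we have $\Sigma_{t+1}\succeq\Sigma_a$ and $\det\Sigma_{t+1}\le2\det\Sigma_a$. Hence $\Sigma_{t+1}\preceq2\Sigma_a$, and
\[
\|\phi_t\|_{\Sigma_a^{-1}}^2\le2\|\phi_t\|_{\Sigma_{t+1}^{-1}}^2=2\Big(1-\frac{\det\Sigma_t}{\det\Sigma_{t+1}}\Big)\le2\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.
\]
By Cauchy--Schwarz, these norms sum to at most $\sqrt{2T\Gamma}$ over all epochs. In the last round of each epoch we use $U-h\le2\beta$. With \eqref{eq:optimism}, this gives
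\[
\regret_T\le O(1)+2\alpha\sqrt{2T\Gamma}+(4\beta H+2\beta)(1+\Gamma/\log2).
\]
Since $H$, $N$ and $\Gamma$ are at most $\mN(1/T)$, this is the stated bound. The dynamic program has $T\,|W_{1/T}|^H=T^{O(\log T)}$ states.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Thm.~\ref{thm:smooth}]
Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Set
\[
L=\big\lceil\sqrt{\log_2(4T)}\,\big\rceil,\qquad\Delta=\frac1{2L2^L},\qquad\eta=\Delta^k,\qquad\varrho=\eta2^{-L}.
\]
Divide $[0,1]$ into $L2^L$ open cells of half-width $\Delta$, arranged in $L$ groups of $2^L$. A \emph{password} selects the center $z_j$ of one cell from each group $j\in\mathbb Z/L\mathbb Z$. There are $2^{L^2}\ge4T$ passwords. For each, define
\[
g(p,x)=\sum_j\chi\Big(\frac{p-z_j}\Delta\Big)\chi\Big(\frac{x-z_{j+1}}\Delta\Big)\in[0,1].
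\]
The controller has memory $(p_t,a_t)$ and is given by
\[
p_{t+1}=x_t,\qquad a_{t+1}=\frac{a_t}2+\frac\eta2\big(1-g(p_t,x_t)\big),\qquad u_t=\big(2-x_t^2+\varrho^k\chi(a_t/\varrho)\big)^{1/2}.
\]
The initial state is $(x_1,p_1,a_1)=(0,0,\eta)$. The cost is $2+\varrho^k\chi(a_t/\varrho)$. We say that the lock is \emph{open} when the second term is positive.

\emph{Regularity.} The terms of $g$ have disjoint supports up to their boundaries. For $j\le k$, the derivatives of order $j$ of $\eta g$ and of $\varrho^k\chi(\cdot/\varrho)$ are $O_j(\Delta^{k-j})$ and $O_j(\varrho^{k-j})$. The argument of the square root is at least $1$. The cube $S=[-1,1]^3$ is invariant. The initial values of $x$ and $p$ leave those coordinates after two steps, and any perturbation of $a$ is then halved at each step. This proves (i).

\emph{The worst case.} Playing $z_1,z_2,\dots$ cyclically gives $g(p_t,x_t)=1$ for $t\ge3$. Then $a_t\le\eta2^{3-t}\le\varrho/2$ for $t\ge L+4$. Since $T\ge12$, the worst-case total cost is at least $2T+(T-L-3)\varrho^k\ge2T+T\varrho^k/2$.

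\emph{The generator.} We have
\[
a_t=\eta2^{1-t}+\eta\sum_{i=1}^{t-1}2^{-i}\big(1-g(p_{t-i},x_{t-i})\big).
\]
If the lock is open at time $t$, then $a_t<\varrho$. This forces $t>L+1$ and $g(p_{t-i},x_{t-i})>0$ for $i=1,\dots,L$. The states $x_{t-L},\dots,x_{t-1}$ then visit all $L$ password cells, so they determine the password. A fixed disturbance sequence of length $T$ therefore opens the lock for at most $T$ passwords.

Fix the generator's random seed, and run it against the controller $u_t=(2-x_t^2)^{1/2}$. The resulting sequence opens the lock for at most a quarter of the passwords. For every other password, the actual interaction is identical to this run. So for a uniformly random password, the expected total cost is at most $2T+T\varrho^k/4$, and the expected regret is at least $T\varrho^k/4$. Finally, $\Delta\ge2^{-2L}$ gives $\varrho^k\ge2^{-3k^2L}$. This proves (ii).

\emph{The converse.} Lem.~\ref{lem:forget} needs only stability and bounded first derivatives. Take $H=O(\log(1/\eps))$ with $(1-\gamma)^H\le\eps$. Play all words in $W_\eps^H$ one after another, and record their final costs. This table predicts the cost of any grid sequence from its last $H$ letters, to within $O(\eps)$ per round. Planning with it gives regret $\exp(O(\log^2(1/\eps)))+O(\eps T)$. Choose $\log(1/\eps)$ to be a small constant times $\sqrt{\log T}$.
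\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
(a) Take $F=0$ and $c(s,w)=\pm\Delta w^{(1)}$, where $w^{(1)}$ is the first coordinate. Both closed loops are admissible for $\Delta\le1/R$. After $t$ rounds, the two laws of the observations have relative entropy at most $2t\Delta^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt t/\sigma$.

With $\Delta=\sigma/(2\sqrt T)$, the two expected regrets sum to
\[
\Delta\Big(2T-\mathbb E_+\sum_tw_t^{(1)}+\mathbb E_-\sum_tw_t^{(1)}\Big)\ge\Delta T,
\]
so one of them is at least $\sigma\sqrt T/4$. With $\Delta=3\eps$ and a long horizon, an output $\hat w$ satisfying Thm.~\ref{thm:verify} reveals the sign. Doing so with probability $3/4$ requires $t\ge\sigma^2/(36\eps^2)$.

(b) For an integer $D\ge1$, let $Z=\{0,1/D,\dots,1\}^d$ and $L=|Z|-1$. The tensor Lagrange polynomials $\ell_z$ of this grid are bounded by $e^{O(D)}$ on $E_R^d$, because the univariate denominators are at least $D!/(2D)^D\ge(2e)^{-D}$ in absolute value. For each ordering $z_0=0,z_1,\dots,z_L$ of $Z$, let
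\[
g(p,w)=\eta\sum_{j=1}^L\ell_{z_{j-1}}(p)\,\ell_{z_j}(w),\qquad F(p,a,w)=\big(w,\ a\,g(p,w)\big),\qquad c(p,a,w)=a\,g(p,w).
\]
The state is $(p,a)\in\RR^{d+1}$, initially $(0,1)$. Choose $\eta=e^{-O(D)}$ so that $|g|\le1/4$ on $E_R^{2d}$ and $\|\nabla_pg\|_1\le1/4$ on the cube. The closed loop is then admissible with $S=[-1,1]^n$.

Its response to the word $(z_1',\dots,z_L')$ given by an ordering is $\eta^L$ if the two orderings agree, and $0$ otherwise. A suite of size $N$ therefore approximates the $L!\times L!$ matrix $\eta^LI$ entrywise within $\eps$ by a matrix of rank at most $N$. If $\eps<\eta^L/L!$, the approximation is strictly diagonally dominant, so $N\ge L!$. Since $\log(L!/\eta^L)=O(D^{d+1})$, we may take $D=\Omega(\log^{1/(d+1)}(1/\eps))$. The claim follows because $d/(d+1)=(m-1)/(m+1)$.
\end{proof}

\end{document}
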